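\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\usepackage[nameinlink]{cleveref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{Cumulative Log-Loss of Good-Turing Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Good-Turing estimator forecasts whether the next observation will be new. We ask for the total log-loss of $n$ consecutive forecasts, in excess of that of an oracle knowing the distribution.

The minimax value on unrestricted alphabets is shown to be $\ln n+\ln\ln n+O(1)$, and a smoothed Good-Turing rule attains it. For an alphabet of size $m$ there is a phase transition at $m\asymp\ln n$, below which the value is $(m-1)\ln\frac{\ln n}{m}+O(m)$.
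\end{abstract}

\section{Introduction}

\subsection{Background}

Draw $X_1,X_2,\ldots$ independently from an unknown distribution $(p_s)_{s\in S}$, where $\#S=m\leqslant+\infty$. After $i$ draws, the chance that the next symbol is new is the missing mass
\begin{align}
M_i=\sum_s p_s\I(s\notin\{X_1,\ldots,X_i\}).
\end{align}
Write $N_{r,i}$ for the number of symbols seen exactly $r$ times in these draws. The Good-Turing estimate of $M_i$ is $N_{1,i}/i$~\cite{good}.

Such estimates are often needed after every draw. For example, a compressor spends an \emph{escape probability} at each step to signal whether the next symbol is new~\cite{witten}. A rule $q=(q_i)$, with $q_i=q_i(X_1,\ldots,X_i)\in[0,1]$, then has expected excess log-loss, or \emph{regret},
\begin{align}
R_n(q,p)=\sum_{i=1}^n\E\,d(M_i\|q_i),
\end{align}
where $d(x\|y)=x\ln\frac xy+(1-x)\ln\frac{1-x}{1-y}$. We study
\begin{align}
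R(n,m)=\inf_q\sup_p R_n(q,p).
\end{align}

\subsection{Related Work}

Sharp results on missing mass estimation concern squared error at a single sample size. Good-Turing has worst-case error $(0.608\ldots+o(1))/n$~\cite{rajaraman,acharya,skorski}. Skorski~\cite{skorski} found the dependence on $m$, and his formula for the error is our starting point. Yi and You~\cite{yi} recently proved that the constant $0.608\ldots$ is minimax, and Zhang~\cite{zhang} had earlier shown efficiency in Poisson mixtures. The worst distribution in these results changes with $n$, so they do not say how much a single distribution can cost over a whole run.

Log-loss has been studied for the whole distribution and the whole pattern of repetitions~\cite{osz,ado,han}. The total cost there is polynomial: for patterns it is $n^{1/3}$ up to logarithms~\cite{ado}. Witten and Bell~\cite{witten} proposed escape probabilities based on singletons and tested them empirically. Hutter~\cite{hutter} tuned the escape probability for coding the whole sequence. His bound has a term $m\ln\ln\frac{\e n}{m}$, and his tuning changes character at $m\asymp\ln n$; our rule for small alphabets is scaled similarly. We know of no previous work determining the order of $R(n,\infty)$.

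\subsection{Our Contribution}

\begin{itemize}
\item We determine $R(n,m)$ \emph{up to an additive constant} when $m$ exceeds a fixed power of $\ln n$, including $m=+\infty$. To first order, forecasting novelty costs twice as much as learning a coin, which costs $\frac12\ln n$~\cite{kt}.
\item The optimum is attained by add-one Good-Turing, modified only before the first repeat. The proof rests on a new inequality between the Laplace transforms of the missing mass and of later singleton counts.
\item We locate a \emph{phase transition} at $m\asymp\ln n$, and find the sharp leading term on both sides.
\end{itemize}

\section{Results}

All implied constants are absolute, and $a\wedge b=\min\{a,b\}$.

\subsection{Good-Turing Error as an Exact Derivative}

We first explain heuristically what to expect. In terms of $\mu(t)=\sum_sp_s\e^{-tp_s}$, Theorem~2 of~\cite{skorski} says that Good-Turing has mean-squared error $\mu(1-\mu)/t-\mu'+O(t^{-2})$ at sample size $t$. Locally, $d$ is the squared error divided by $2\mu(1-\mu)$, and
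\begin{align}\label{eq:derivative}
\frac{\mu(1-\mu)/t-\mu'}{2\mu(1-\mu)}=\frac12\,\frac{\mathrm d}{\mathrm dt}\ln\frac{t(1-\mu)}{\mu}.
\end{align}
The total error should therefore depend only on the endpoints of the curve $\mu$. Running from $t(1-\mu)=1$ to $t=n$, $\mu=1/n$ gives about $\ln n$.

This approximation fails whenever singletons are few, which may be the case at all times. The proofs do not rely on it.

\subsection{Regret of Good-Turing Estimator}

\begin{theorem}\label{thm:upper}
Let $n,m\geqslant3$ and $\beta=1/\ln(m\wedge n)$. The rule
\begin{align}\label{eq:rule}
q_i=\begin{cases}
\frac{N_{1,i}+1}{i+2}&\text{if }N_{1,i}<i\\[2pt]
1-\frac{\beta}{i+2}&\text{if }N_{1,i}=i
\end{cases}
\end{align}
satisfies, for every distribution $p$ on $S$,
\begin{align}
R_n(q,p)\leqslant\ln n+\ln\ln(m\wedge n)+O(1).
\end{align}
\end{theorem}

\subsection{Optimality Among All Rules}

\begin{theorem}\label{thm:lower}
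Let $n,m\geqslant3$ and $\kappa_*=\min\{\frac{m}{\ln n},m^{1/3},n^{1/6}\}$. Then
\begin{multline}
R(n,m)\geqslant\ln n+\ln\ln(\kappa_*+2)\\-O(1+\kappa_*^{-1/14}\ln n).
\end{multline}
\end{theorem}

\subsection{Small Alphabets and Phase Transition}

\begin{theorem}\label{thm:small}
For $2\leqslant m\leqslant\ln n$,
\begin{align}
R(n,m)=(m-1)\ln\frac{\ln n}{m}+O(m).
\end{align}
\end{theorem}

As $R(n,m)$ is non-decreasing in $m$, the three theorems give the following. We have not optimized the exponent $42$.

\begin{corollary}
As $n\to\infty$, with $m\geqslant2$:
\begin{itemize}
\item if $m=o(\ln n)$, then $R(n,m)\sim(m-1)\ln\frac{\ln n}{m}$;
\item if $m\asymp\ln n$, then $R(n,m)\asymp\ln n$;
\item if $m/\ln n\to\infty$, then $R(n,m)\sim\ln n$;
\item if $(\ln n)^{42}\leqslant m\leqslant+\infty$, then
\begin{align}
R(n,m)=\ln n+\ln\ln(m\wedge n)+O(1).
\end{align}
\end{itemize}
\end{corollary}

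\begin{remark}\label{rem:step}
For $m\geqslant n$ the minimax value of the single term $\E\,d(M_n\|q_n)$ is $\Omega(\frac{\ln n}{n})$. Adding worst-case bounds for the individual steps therefore cannot give less than order $\ln^2n$.
\end{remark}

\section{Preliminaries}

For finite $S$, averaging a rule over relabelings of $S$ and reorderings of the sample does not increase its worst-case regret, because $d(x\|\cdot)$ is convex. The averaged rule is \emph{symmetric}: $q_i$ depends only on $(N_{r,i})_{r\geqslant1}$.

We use the divergence
\[
D(x\|y)=x\ln\frac xy-x+y=\int_y^x\frac{x-u}{u}\,\mathrm du.
\]
It is homogeneous, decreases as $y$ moves towards $x$, and lies between $\frac{(x-y)^2}{2x}$ and $\frac{(x-y)^2}{2y}$. Also $D(x\|y)\leqslant(x-y)^2/y$, and for $t,z>0$
\begin{multline}\label{eq:split}
t\,d(x\|y)=D(tx\|zy)\\+D(t(1-x)\|z(1-y))-D(t\|z).
\end{multline}

The next two lemmas relate $D$ to squared error; $\|\cdot\|_r$ is the $L^r$ norm.

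\begin{lemma}[Quadratic Approximation]\label{lem:quad}
Let $x\geqslant1$, and let $U\geqslant0$, $Y\geqslant1$ satisfy $\|U-x\|_6+\|Y-x\|_6=O(\sqrt x)$. Then
\[
\E D(U\|Y)=\frac{\E(U-Y)^2}{2x}+O(x^{-1/2}).
\]
\end{lemma}
\begin{proof}
Put $\zeta=\max\{|U-x|,|Y-x|\}/x$. If $\zeta\leqslant\frac12$, then $D(U\|Y)$ and $\frac{(U-Y)^2}{2x}$ differ by $O(x\zeta^3)$. Otherwise both are at most $(U-Y)^2\leqslant32x^2\zeta^5$. Take expectations.
\end{proof}

\begin{lemma}[From Squared Loss to Log-Loss]\label{lem:clip}
Let $Y,\Lambda\geqslant0$ be random, let $y_0,\Lambda_0>0$ be constants, and put $Z=Y/y_0-1$, $Z'=\Lambda/\Lambda_0-1$. Suppose that $\|Z\|_4\leqslant\epsilon$, $\|Z'\|_4\leqslant\epsilon'\leqslant\epsilon$, $\Pr(A^c)\leqslant\epsilon^2$, and $\E(Z-f)^2\geqslant v$ for all functions $f$ of the data. Then for every function $q\geqslant0$ of the data
\[
\E[\I_AD(Y\|\Lambda q)]\geqslant\frac{y_0}{2}\left(v-O(\epsilon^{5/2}+\epsilon\epsilon')\right).
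\]
\end{lemma}
\begin{proof}
Since $v\leqslant\epsilon^2$, we may assume $a\triangleq\sqrt\epsilon\leqslant\frac12$. Let $B=A\cap\{|Z|,|Z'|\leqslant a/3\}$, so that $\Pr(B^c)=O(\epsilon^2)$. Let $f$ be $q\Lambda_0/y_0-1$ clipped to $[-a,a]$. On $B$ we have $|\frac{1+Z}{1+Z'}-1|\leqslant a$, hence
\begin{align*}
D(Y\|\Lambda q)&\geqslant y_0D(1+Z\|(1+Z')(1+f))\\
&\geqslant\frac{y_0\,(Z-f-Z'(1+f))^2}{2(1+2a)}.
\end{align*}
By Cauchy-Schwarz $\E[(Z-f)^2\I_{B^c}]=O(\epsilon^3)$, and so $\E[(Z-f)^2\I_B]\geqslant v-O(\epsilon^3)$. Conclude by the triangle inequality in $L^2$, using $\|Z'(1+f)\|_2\leqslant2\epsilon'$ and $v\leqslant\epsilon^2$.
\end{proof}

The last two lemmas are forms of the van Trees inequality~\cite{gill} and of the usual information bound on redundancy~\cite{merhav}.

\begin{lemma}[Flat Prior]\label{lem:trees}
Let $\vartheta$ be uniform on an interval of length $h$. Given $\vartheta$, let the data be independent Poisson variables with positive Lipschitz means $\nu_r(\vartheta)$, where $\sum_r\nu_r'^2/\nu_r\leqslant I$. If $\psi$ is monotone and Lipschitz with $|\psi'|\geqslant g$, then for every function $f$ of the data
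\[
\E(\psi(\vartheta)-f)^2\geqslant\frac{g^2}{I}\left(1-O\Big(\frac1{h\sqrt I}\Big)\right).
\]
\end{lemma}
\begin{proof}
By martingale convergence it suffices to treat finitely many variables. For a Lipschitz prior density $\pi$ vanishing at the endpoints, the van Trees inequality bounds the Bayes risk below by $g^2/(I+\int\pi'^2/\pi)$. We may assume $\xi\triangleq1/(h\sqrt I)\leqslant\frac14$. Take $\pi\propto\min\{1,z/(\xi h)\}^2$, where $z$ is the distance to the nearer endpoint. Then $\int\pi'^2/\pi=O(\xi I)$, and the uniform density is at least $(1-2\xi)\pi$.
\end{proof}

\begin{lemma}[Unknown Scale]\label{lem:scale}
Given a random parameter $\omega$, let $\tau$ have law $P_\omega$ on the positive integers. Suppose an integer $J=J(\omega)$ satisfies $\max_j\Pr(J=j)=O(1/\Delta)$ and $\E|c\ln\tau-J|=O(1)$ for some constant $c$. Then $\E\,\mathrm{KL}(P_\omega\|Q)\geqslant\ln\Delta-O(1)$ for every fixed law $Q$.
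\end{lemma}
\begin{proof}
The left side is at least the mutual information of $J$ and $\tau$, which is at least $H(J)-H(J-\lfloor c\ln\tau\rfloor)$. An integer variable with bounded absolute mean has bounded entropy.
\end{proof}

\section{Proofs}

\subsection{Proof of \Cref{thm:upper}}

We analyze the add-one rule $q_i^+=\frac{N_{1,i}+1}{i+2}$, and account for the modification at the end.

\subsubsection{Poissonization}

Let the draws arrive at the times of a Poisson process of rate one. At time $t$ the frequencies $f_s$ are independent and Poisson with means $\lambda_s=tp_s$. Write $N,N_1,M,q^+$ for the sample size, singleton count, missing mass and forecast at that time. Put
\[
U=tM,\qquad W=t-U,\qquad V=N-N_1.
\]
By \eqref{eq:split},
\begin{multline}\label{eq:three}
t\,d(M\|q^+)=D(U\|N_1+1)\\+D(W\|V+1)-D(t\|N+2).
\end{multline}
We integrate the mean of each term against $\mathrm dt/t$ on $[1,T]$.

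\subsubsection{Comparing Laplace Transforms}

\begin{lemma}\label{lem:laplace}
For all $t,\sigma>0$, with $L=\ln(1+\sigma)$,
\begin{align}
\E\,\e^{-\sigma U(t)}\leqslant\frac1L\int_0^L\E\,\e^{-\sigma N_1(t\e^v)}\,\mathrm dv.
\end{align}
\end{lemma}
\begin{proof}
Let $\ell=1-\e^{-\sigma}$, and let $\langle\cdot\rangle$ denote the average over $v\in[0,L]$. Put $y_s(v)=\lambda_s\e^v\exp(-\lambda_s\e^v)\in[0,1/\e]$ and $\bar y_s=\langle y_s\rangle$. Since $L\bar y_s=\e^{-\lambda_s}-\e^{-(1+\sigma)\lambda_s}$, independence gives
\begin{align*}
\E\,\e^{-\sigma U(t)}&=\prod_s(1-L\bar y_s),\\
\E\,\e^{-\sigma N_1(t\e^v)}&=\prod_s(1-\ell y_s(v)).
\end{align*}
By Jensen's inequality it suffices to show, for each $y=y_s$,
\begin{align}\label{eq:single}
\langle\ln(1-\ell y)\rangle\geqslant\ln(1-L\bar y).
\end{align}

The derivative of $y$ is $(u-u^2)\e^{-u}$ at $u=\lambda_s\e^v$. Checking the critical points $u=(3\pm\sqrt5)/2$ gives $|y'|\leqslant\frac13$. Hence $y-\bar y\leqslant L/6$ and
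\[
\langle(y-\bar y)^2\rangle=\langle y(y-\bar y)\rangle\leqslant\bar yL/6.
\]

Next, $L\geqslant\ell+\ell^3/6$. Indeed, both sides vanish at $\sigma=0$, and the inequality between their derivatives reads $\e^\sigma-1-\sigma\geqslant(1+\sigma)\ell^2/2$. This holds because $\ell\leqslant\frac{\sigma}{1+\sigma/2}$ implies $(1+\sigma)\ell^2\leqslant\sigma^2$. It follows that $L(1-\frac45\cdot\frac{\ell^2}6)\geqslant\ell$, so
\begin{align}\label{eq:var}
\tfrac45\ell^2\langle(y-\bar y)^2\rangle\leqslant(L-\ell)\bar y.
\end{align}

Finally, apply $\ln(1-z)\geqslant-z-\frac{z^2}{2\min\{1,1-z\}}$ to $z=\frac{\ell(y-\bar y)}{1-\ell\bar y}$. Here $\langle z\rangle=0$, and both $1-\ell y$ and $1-\ell\bar y$ are at least $1-1/\e>\frac58$. With \eqref{eq:var} this gives
\begin{align*}
\Big\langle\ln\frac{1-\ell y}{1-\ell\bar y}\Big\rangle
&\geqslant-\frac45\cdot\frac{\ell^2\langle(y-\bar y)^2\rangle}{1-\ell\bar y}\\
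&\geqslant-\frac{(L-\ell)\bar y}{1-\ell\bar y}\geqslant\ln\frac{1-L\bar y}{1-\ell\bar y},
\end{align*}
which is \eqref{eq:single}.
\end{proof}

\subsubsection{Cost of New Symbols}

Since $\lambda_s\Pr(f_s=0)=\Pr(f_s=1)$, we have the Good-Turing identity $\E[Ug(N_1+1)]=\E[N_1g(N_1)]$. Taking $g=1$ and $g=\ln$,
\[
\E D(U\|N_1+1)=1+\E[U\ln U]-\E[N_1\ln N_1].
\]
The classical formula
\[
x\ln x=\int_0^\infty\left(\e^{-\sigma x}-1+x(1-\e^{-\sigma})\right)\frac{\mathrm d\sigma}{\sigma^2},
\]
together with $\E U=\E N_1$, turns the right side into
\[
1+\int_0^\infty\left(\E\,\e^{-\sigma U}-\E\,\e^{-\sigma N_1}\right)\frac{\mathrm d\sigma}{\sigma^2}.
\]
For $t\leqslant T$ the bracket is $O(1\wedge\sigma^2T^2)$, so we may integrate in $t$ first. Fix $\sigma$ and let $\phi(u)=1-\E\,\e^{-\sigma N_1(\e^u)}$, so that $0\leqslant\phi(u)\leqslant1\wedge\sigma\e^u$. By \Cref{lem:laplace} the integral of the bracket against $\mathrm dt/t$ is at most
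\[
\Big\langle\int_0^{\ln T}(\phi(u)-\phi(u+v))\,\mathrm du\Big\rangle\leqslant\int_0^L\phi\leqslant L\wedge\sigma^2.
\]
As $\int_0^\infty(L\wedge\sigma^2)\sigma^{-2}\mathrm d\sigma\leqslant1+2\ln2$, we obtain
\begin{align}\label{eq:new}
\int_1^T\E D(U\|N_1+1)\frac{\mathrm dt}t\leqslant\ln T+3.
\end{align}

\subsubsection{Cost of Repeated Symbols}

We have $V=\sum_sf_s\I(f_s\geqslant2)$ and $W=\sum_s\lambda_s\I(f_s\geqslant1)$. In both sums the term $s$ has mean $x_s=\lambda_s(1-\e^{-\lambda_s})$. With $x(t)=\sum_sx_s$, a direct computation gives
\[
\E(V-W)^2=\sum_s(x_s+\lambda_s^2\e^{-\lambda_s})=tx'(t).
\]
Considering $\lambda_s\leqslant1$ and $\lambda_s>1$ separately, each term has variance $O(x_s)$ and sixth central moment $O(x_s+x_s^3)$. By Rosenthal's inequality, \Cref{lem:quad} applies when $x\geqslant1$. When $x\leqslant1$ we use $D(W\|V+1)\leqslant W^2+V+1$. Thus
\[
\E D(W\|V+1)\leqslant\begin{cases}1+O(x)&x\leqslant1\\ \frac{tx'}{2x}+O(x^{-1/2})&x\geqslant1.\end{cases}
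\]
Define $t_0\geqslant1$ by $x(t_0)=1$. The ratio $x(t)/t$ is increasing and at most one. So $x\leqslant t/t_0$ before $t_0$, and $t/t_0\leqslant x\leqslant t$ afterwards. Therefore
\begin{multline}\label{eq:old}
\int_1^T\E D(W\|V+1)\frac{\mathrm dt}t\\\leqslant\ln(t_0\wedge T)+\tfrac12\ln T+O(1).
\end{multline}

\subsubsection{Back to Discrete Time}

\Cref{lem:quad} also gives $\E D(t\|N+2)=\frac12+O(t^{-1/2})$. Combining this with \eqref{eq:three}, \eqref{eq:new} and \eqref{eq:old},
\[
\int_1^T\E\,d(M\|q^+)\,\mathrm dt\leqslant\ln T+\ln(t_0\wedge T)+O(1).
\]
Let $r_i=\E\,d(M_i\|q_i^+)\in[0,\ln(i+2)]$. Extending the integral to $[0,T]$ adds $O(1)$ and makes it equal to $\sum_{i\geqslant0}r_i\Pr(N(T)>i)$. Take $T=2n$. Since $\Pr(N(2n)\leqslant n)\leqslant\e^{-n/4}$,
\begin{align}\label{eq:addone}
R_n(q^+,p)\leqslant\ln n+\ln(t_0\wedge n)+O(1).
\end{align}

\subsubsection{First Repeat}

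Let $\tau$ be the index of the first draw that repeats an earlier one. The rules $q$ and $q^+$ differ only for $i<\tau$. At $i=\tau-1$ the log-loss of $q$ is larger by $\ln\frac1\beta$. For $i\leqslant\tau-2$ it is smaller by $\ln(1+\frac{1-\beta}{i+1})\geqslant(1-\beta)\ln\frac{i+2}{i+1}$. Hence
\begin{multline}\label{eq:modify}
R_n(q,p)\leqslant R_n(q^+,p)+\ln\tfrac1\beta\\-(1-\beta)\E\ln(\tau\wedge n)+\ln2.
\end{multline}
At $t=t_0$ we have $\sum_s\frac{\lambda_s^2}{1+\lambda_s}\leqslant x=1$. This forces $\lambda_s\leqslant2$, and so $t_0^2\sum_sp_s^2\leqslant3$. A union bound over pairs gives $\Pr(\tau\leqslant zt_0)\leqslant\frac32z^2$, whence $\E\ln(\tau\wedge n)\geqslant\ln(t_0\wedge n)-O(1)$. By \eqref{eq:addone} and \eqref{eq:modify},
\[
R_n(q,p)\leqslant\ln n+\ln\tfrac1\beta+\beta\ln(t_0\wedge n)+O(1).
\]
By Cauchy-Schwarz the same sum is at least $t_0^2/(m+t_0)$. Thus $t_0\leqslant\sqrt m+1\leqslant m$, and $\beta\ln(t_0\wedge n)\leqslant1$. \qed

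\subsection{Proof of \Cref{thm:lower}}

We build one random distribution that is hard at all sample sizes. It has about $k$ common symbols and a long tail of rarer ones. The first repeat will cost $\ln\ln\kappa_*$, the time up to $k$ will cost $\frac12\ln k$, and the remaining time will cost $\ln n-\frac12\ln k$.

We may assume that $m\leqslant n$ (this does not change $\kappa_*$), that $q$ is symmetric, and that $\kappa_*$ exceeds a large constant. Extend $q$ arbitrarily to occupancy numbers that cannot occur.

\subsubsection{Prior}

Fix a small constant $c_0$. Let $\Delta=\lfloor\ln(c_0\kappa_*)\rfloor$ and $\kappa=\e^\Delta$. Independently draw $\theta$ uniformly from $[2\Delta,3\Delta)$ and $w_0,w_1,\ldots$ uniformly from $[1,2]$. Put $k=\e^\theta$, so that $\kappa^2\leqslant k\leqslant\kappa^3\leqslant\sqrt n$, and define
\begin{align}
\begin{gathered}
\varrho(t)=\min\{\max\{k^2/t,\kappa\},\,n/t\},\\
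a_j=2^{-j}/k,\qquad b_j=w_j\varrho(1/a_j).
\end{gathered}
\end{align}
For each $j\geqslant0$ independently create $K_j\sim\mathrm{Poisson}(b_j)$ symbols, each arriving as a Poisson process of rate $a_j$. Let $\Lambda=\sum_jK_ja_j$, and let $p$ consist of the rates divided by $\Lambda$. In order of arrival, the symbols are independent draws from $p$.

Condition on $(\theta,w)$. The mean rates $u_j=a_jb_j$ satisfy
\begin{align}\label{eq:masses}
u_j=w_j4^{-j}\ \text{ if }2^j\leqslant\frac k\kappa,\qquad\sum_{2^j>k/\kappa}u_j\leqslant\frac4k.
\end{align}
So $\Lambda$ has mean $\bar\Lambda\in[1,3]$. Its $r$-th cumulant is $\sum_jb_ja_j^r\leqslant3k^{1-r}$, hence $\|\Lambda-\bar\Lambda\|_4=O(k^{-1/2})$. Also $b_0\geqslant k$, and $\sum_jb_j=O(\kappa^3+\kappa\ln n)\leqslant m/2$ for small $c_0$. By Chebyshev's inequality the event
\[
G=\Big\{\sum_jK_j\leqslant m,\ K_0\geqslant k/2,\ \Lambda\leqslant4\Big\}
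\]
fails with probability $O(1/k)$.

Write $\lambda_j=ta_j$. By Poisson thinning, given $(\theta,w)$ the occupancy numbers $N_r(t)$, $r\geqslant1$, are independent and Poisson with means
\begin{align}
\nu_r=\sum_jb_j\e^{-\lambda_j}\lambda_j^r/r!.
\end{align}
These are our data. The variable $U=t\Lambda M(t)$, which is $t$ times the total rate of unseen symbols, is independent of them and has $r$-th cumulant $r!\nu_r$. Put $W=t\Lambda-U$.

\subsubsection{Splitting the Regret}

Let $A_t=G\cap\{N(t)\leqslant n,\ N_2(t)\geqslant1\}$. For $t\leqslant n/8$,
\begin{align}\label{eq:good}
\Pr(A_t^c\mid\theta,w)=O(1/k+1/\nu_2).
\end{align}
Define $\Gamma(t)=\I_{A_t}\,t\Lambda\,d(M(t)\|q(t))$, so that by \eqref{eq:split}
\[
\Gamma(t)=\I_{A_t}\big(D(U\|\Lambda tq)+D(W\|\Lambda t(1-q))\big).
\]
Given the rates, the waiting times have mean $1/\Lambda$ and are independent of the sequence of draws. On $A_t$ we have $\tau\leqslant N(t)\leqslant n$, with $\tau$ the index of the first repeat. Therefore
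\begin{align}\label{eq:decomp}
\sup_pR_n(q,p)\geqslant R_0+\E\int_0^{n/8}\Gamma(t)\frac{\mathrm dt}t,
\end{align}
where $R_0=\E[\I_G\sum_{1\leqslant i\leqslant n,\,i<\tau}d(M_i\|q_i)]$.

\subsubsection{First Repeat}

On $\{i<\tau\}$ the symmetric rule takes a fixed value $q_i^\circ$. Let $\tau'=\tau\wedge(n+2)$, and let $Q$ be the law on $\{2,\ldots,n+2\}$ with $Q(\tau'>i+1\mid\tau'>i)=q_i^\circ$. For fixed $p$ the true conditional probability is $\E[M_i\mid\tau>i]$. By convexity and the chain rule, the mean of the sum in $R_0$ is at least the divergence of the law of $\tau'$ from $Q$.

On $G$ we have $\max_sp_s\leqslant2/k$ and $\sum_sp_s^2\geqslant1/(32k)$. So the number of equal pairs among $i\geqslant2$ draws has mean $\Theta(i^2/k)$ and variance $O(i^2/k+i^3/k^2)$. Hence
\[
\Pr(\tau\leqslant i)=O(i^2/k),\quad\Pr(\tau>i)=O(k/i^2+1/i),
\]
which gives $\E[\,|2\ln\tau'-\theta|\mid G]=O(1)$. Apply \Cref{lem:scale} given $G$, with $J=\lfloor\theta\rfloor$. As $\Pr(G^c)=O(\e^{-2\Delta})$,
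\begin{align}\label{eq:first}
R_0\geqslant\ln\Delta-O(1).
\end{align}

\subsubsection{Error Parameters}

Let $k_0=\e^{\lfloor\theta\rfloor}\asymp k$. In each of the next two steps we fix $t$, choose a number $\rho\in[1,k]$ with $\nu_2\asymp\rho$, and put
\[
\eta=\max\Big\{\frac1\rho,\frac\rho{k_0}\Big\}^{1/14},\quad\epsilon=\frac C{\eta\sqrt\rho},\quad\epsilon'=\frac C{\eta\sqrt{k_0}},
\]
for a large constant $C$. The bounds to be proved are trivial unless $\eta$ is small, so we assume it is. Then $\epsilon'\leqslant\epsilon=O(\eta^6)$, by \eqref{eq:good} we have $\Pr(A_t^c\mid\theta,w)\leqslant\epsilon^2$, and
\begin{align}\label{eq:errors}
\epsilon^{5/2}+\epsilon\epsilon'=O(\eta/\rho).
\end{align}

\subsubsection{Early Times}

Condition on $w$ and $\lfloor\theta\rfloor$, and fix $t\in[\sqrt{k_0},k_0]$. Take $\rho=t^2/k_0$ and $\lambda=t/k_0$, so that $1/k\leqslant\lambda\leqslant\eta^7$ and all $\lambda_j\leqslant\lambda$. Cut the unit range of $\theta$ into equal pieces of length $h\asymp1/(\eta\sqrt\rho)$, and condition on the piece. We have
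\begin{align*}
\nu_r&=t\sum_ju_j\e^{-\lambda_j}\lambda_j^{r-1}/r!,\\
\psi\triangleq\E[W\mid\theta,w]&=t\sum_ju_j(1-\e^{-\lambda_j}).
\end{align*}
Differentiating in $\theta$ gives $\lambda_j'=-\lambda_j$ and $|u_j'|\leqslant2u_j$, with $u_j'=0$ when $2^j<k/\kappa$. Put $y=\frac{t^2}k\sum_jw_j8^{-j}\asymp\rho$. By \eqref{eq:masses}, each of
\[
\psi,\quad-\psi',\quad2\nu_2,\quad-2\nu_2'
\]
equals $y(1+O(\lambda))$. Moreover $\nu_1\asymp t$ and $\nu_1'=O(t\lambda)$, while $|\nu_r'|\leqslant(r+2)\nu_r$ and $\nu_r\leqslant3t\lambda^{r-1}/r!$ for $r\geqslant3$. Thus the indices $r\neq2$ contribute $O(t\lambda^2)=O(\rho\lambda)$ to the Fisher information.

Let $y_0,\Lambda_0$ be the values of $y,\bar\Lambda$ at the left end of the piece. \Cref{lem:trees} applies with $I=\frac{y_0}2(1+O(\eta))$, $g=y_0(1-O(\eta))$ and $h\sqrt I\asymp1/\eta$, and gives
\[
\E(\psi-f)^2\geqslant2y_0(1-O(\eta)).
\]
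Given $\theta$, the $r$-th cumulant of $W$ is $\sum_jb_j\lambda_j^r(1-\e^{-\lambda_j})\leqslant3\rho\lambda^{r-1}$. So $\|W-\psi\|_2=O(\eta\sqrt\rho)$, and the last display also holds with $W$ in place of $\psi$. The cumulants also give $\|W/y_0-1\|_4=O(h+\rho^{-1/2})\leqslant\epsilon$. Since $\bar\Lambda$ varies by $O(1/k)$, we have $\|\Lambda/\Lambda_0-1\|_4\leqslant\epsilon'$.

\Cref{lem:clip}, with $Y=W$ and $v=2(1-O(\eta))/y_0$, and \eqref{eq:errors} now show that $\Gamma(t)$ has conditional mean at least $1-O(\eta)$. As $\int_{\sqrt{k_0}}^{k_0}\eta\,\mathrm dt/t=O(1)$,
\begin{align}\label{eq:early}
\E\int_{\sqrt{k_0}}^{k_0}\Gamma(t)\frac{\mathrm dt}t\geqslant\frac12\E\theta-O(1).
\end{align}

\subsubsection{Late Times}

Now condition on $\theta$, fix $t\in[k,n/8]$, and take $\rho=\varrho(t)$. The function $\varrho$ is non-increasing and $t\varrho(t)$ is non-decreasing, so
\[
\rho\min\{1,\lambda_j\}\leqslant b_j\leqslant2\rho\max\{1,\lambda_j\}.
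\]
The $\lambda_j$ form a geometric sequence with a term in $(\frac12,1]$. Hence
\begin{align}\label{eq:nu}
\nu_r\geqslant\frac{\rho\,2^{-r}}{2\e\,r!}\ \text{ for all }r,\qquad\nu_1,\nu_2,\nu_4\asymp\rho.
\end{align}

Choose $j$ with $\delta\triangleq\lambda_j\in(\eta/2,\eta]$, and condition on all weights except $w_j$. The parameter $\vartheta=b_j\delta\e^{-\delta}$ is uniform on an interval of length at least $\rho\eta^2/12\geqslant\sqrt\rho/\eta$. Cut this interval into equal pieces of length $h\asymp\sqrt\rho/\eta$, and condition on the piece. Let $y_0,\Lambda_0$ be the values of $\nu_1,\bar\Lambda$ at its left end.

Differentiating in $\vartheta$ gives $\nu_r'=\delta^{r-1}/r!$. So $\nu_1$ and $\nu_2$ vary on the piece by a factor $1+O(\epsilon)$, and by \eqref{eq:nu}
\[
\sum_r\frac{\nu_r'^2}{\nu_r}=\frac1{\nu_1}+O\Big(\frac{\delta^2}\rho\Big)=\frac{1+O(\eta)}{y_0}.
\]
Given $\vartheta$, the variable $U$ is independent of the data, with mean $\nu_1$ and variance $2\nu_2$. By \Cref{lem:trees} with $\psi=\nu_1$,
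\begin{align*}
\E(U-f)^2&=2\E\nu_2+\E(\nu_1-f)^2\\&\geqslant2\E\nu_2+y_0(1-O(\eta)).
\end{align*}
By \eqref{eq:nu} we have $\|U/y_0-1\|_4\leqslant\epsilon$. The mean $\bar\Lambda$ varies by $h\e^\delta/t$, and $\rho\leqslant k\leqslant t$, so $\|\Lambda/\Lambda_0-1\|_4\leqslant\epsilon'$. Apply \Cref{lem:clip} with $Y=U$, use \eqref{eq:errors}, and average over the piece and the other weights:
\[
\E[\Gamma(t)\mid\theta]\geqslant\E\Big[\frac{\nu_1+2\nu_2}{2\nu_1}\,\Big|\,\theta\Big]-O(\eta).
\]

As in \eqref{eq:derivative}, the main term can be integrated exactly. We have $t\,\mathrm d\nu_1/\mathrm dt=\nu_1-2\nu_2$, and \eqref{eq:nu} gives $\nu_1(k)\asymp k$ and $\nu_1(n/8)\asymp1$. Therefore
\begin{align*}
\int_k^{n/8}\frac{\nu_1+2\nu_2}{2\nu_1}\frac{\mathrm dt}t&=\ln\frac n{8k}+\frac12\ln\frac{\nu_1(k)}{\nu_1(n/8)}\\&=\ln n-\tfrac12\theta+O(1).
\end{align*}
Since $\frac1\rho\leqslant\frac1\kappa+\frac tn$ and $\frac\rho k\leqslant\frac1\kappa+\frac kt$, the error $\eta$ integrates to $O(1+\kappa^{-1/14}\ln n)$. Thus
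\begin{multline}\label{eq:late}
\E\int_k^{n/8}\Gamma(t)\frac{\mathrm dt}t\geqslant\ln n-\frac12\E\theta\\-O(1+\kappa^{-1/14}\ln n).
\end{multline}

\subsubsection{Summing Up}

The two time ranges do not overlap, because $k_0\leqslant k$. Insert \eqref{eq:first}, \eqref{eq:early} and \eqref{eq:late} into \eqref{eq:decomp}. The terms $\frac12\E\theta$ cancel, and $\kappa\asymp\kappa_*$ gives the claim. \qed

\subsection{Proof of \Cref{thm:small}}

\subsubsection{Upper Bound}

Use the rule $\gamma q_i^+$ with $\gamma=\frac m{2\ln n}\leqslant\frac12$. Then
\[
d(M_i\|\gamma q_i^+)\leqslant M_i\ln\frac1\gamma+\frac{M_i^2}{q_i^+}+2\gamma q_i^+.
\]
We have $\sum_{i\geqslant1}\E M_i\leqslant m-1$, which handles the first term. Since $\E N_{1,i}=i\,\E M_{i-1}$, the third term contributes at most $2\gamma(m+\ln n)\leqslant2m$.

For the second term, $M_i^2$ is the conditional probability that $X_{i+1}$ and $X_{i+2}$ both lie outside the first $i$ draws. If they also differ, both are singletons and $N_{1,i+2}=N_{1,i}+2$. Exchangeability therefore gives
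\[
\E\frac{M_i^2}{N_{1,i}+1}\leqslant\frac{\E N_{1,i+2}}{(i+2)(i+1)}+\sum_sp_s^2(1-p_s)^i.
\]
Multiplying by $i+2$ and summing over $i\geqslant1$ gives at most $3m$.

\subsubsection{Lower Bound}

Let $\Delta=\lfloor\frac{\ln n}{3m}\rfloor$; the bound is trivial unless $\Delta$ is large. Put $\theta_0=0$. For $1\leqslant j<m$ draw $\theta_j$ independently and uniformly from the integers in $((3j-2)\Delta,(3j-1)\Delta]$, and let $p_j\propto\e^{-\theta_j}$. The integer windows $T_j=(\e^{(3j-3)\Delta},\e^{3j\Delta}]$ are disjoint subsets of $[1,n]$. It suffices to show that each costs $\ln\Delta-O(1)$ on average.

Fix $j$ and all $\theta_l$ with $l\neq j$. For $i\in T_j$ let $F_i$ be the event that the symbols seen in $i$ draws are exactly $0,\ldots,j-1$. On $F_i$ the missing mass is $z=\sum_{l\geqslant j}p_l\asymp\e^{-\theta_j}$. With $i_0=\min T_j$ we have $i_0z=O(\e^{-\Delta})$. If $j\geqslant2$, then also $ip_l\geqslant\frac12\e^{(j-l)\Delta}$ for all $l<j$. Hence
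\[
\Pr(F_i)\geqslant(1-O(\e^{-\Delta}))(1-z)^{i-i_0}.
\]
The law of the sample given $F_i$ does not involve $\theta_j$, so neither does $\bar q_i=\E[q_i\mid F_i]$. By convexity the window costs at least
\[
(1-O(\e^{-\Delta}))\sum_{i\in T_j}(1-z)^{i-i_0}d(z\|\bar q_i).
\]
Let $\tau$ be geometric with parameter $z$, truncated at $\#T_j+1\geqslant\e^{\theta_j}$. By the chain rule, the sum is the divergence of the law of $\tau$ from a law not depending on $\theta_j$. Since $\E|\ln\tau-\theta_j|=O(1)$, \Cref{lem:scale} completes the proof. \qed

\subsection{Proof of \Cref{rem:step}}

We may assume $m=n$ is large and $q$ is symmetric. Choose an integer $k$ with $n=k\ln k+O(k)$, and compare the uniform distributions on $k$ and $k+1$ symbols. Under each, the number of unseen symbols is asymptotically Poisson with mean $\Theta(1)$~\cite{erdos}. So under each, exactly $k$ symbols are seen with probability $\Omega(1)$. Given this event the occupancy numbers have the same law in both cases, while $M_n$ equals $0$ and $\frac1{k+1}$ respectively. Finally, $d(0\|q)+d(\frac1{k+1}\|q)=\Omega(1/k)$ for all $q$. \qed

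\section{Conclusion}

Forecasting whether each of $n$ draws is new has minimax regret $\ln n+\ln\ln n+O(1)$, and the Good-Turing rule \eqref{eq:rule} is optimal up to an additive constant. A bound on the alphabet can reduce the leading term only when $m=O(\ln n)$. The leading constant for $m\asymp\ln n$, and the second-order term between $\ln n$ and $(\ln n)^{42}$, remain open.

\end{document}
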